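\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\DeclareMathOperator{\Expectation}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\dist}{dist}
\newcommand{\expectat}[2]{{\Expectation}_{#1}\left[#2\right]}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\scores}{\mathcal{T}}

\begin{document}

\title*{The size of the tangent spaces of non-parametric statistical manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tangent spaces of statistical manifolds}
\institute{}
\maketitle
\smartqed

\abstract{We study Banach manifolds of probability measures on which the probability of each event is continuously Fr\'echet differentiable, tangent vectors being identified with their scores. We prove that the Hilbert bundle, with fibers $L^2_0(P)$, is not the tangent bundle of any infinite-dimensional such manifold. For positive densities on an infinite sample space, and for a Young function $\Phi$ with $\Phi(t)/t^2$ eventually non-decreasing, a manifold whose tangent spaces contain the Orlicz spaces $L^\Phi_0(p)$ exists if, and only if, $\int^\infty t^{-2}\log\Phi(t)\,dt=\infty$. In that case a deformed exponential turns the set of all positive densities into a Hilbert manifold with this property. On a non-atomic space, the bundle of G.~Pistone and C.~Sempi is the largest Orlicz bundle which is the tangent bundle of an analytic manifold of positive densities.}

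\section{Introduction}\label{sec:introduction}

Let $\mathcal P$ be the set of strictly positive probability densities on a probability space $(\mathbb X,\mathcal X,\mu)$. In Information Geometry \cite{amari-nagaoka} the velocity of a curve $t\mapsto p(t)$ is represented by its score $\dot p/p$, and the Fisher metric is the inner product of the space $L^2_0(p)$ of centered square-integrable random variables. These spaces are the fibers of the \emph{Hilbert bundle} of S.~Amari \cite{amari:87}. On a finite sample space, this is the tangent bundle of $\mathcal P$. We ask how much of it can be tangent to a manifold when the sample space is infinite.

The idea of a non-parametric manifold goes back to A.P.~Dawid \cite{dawid}. The exponential manifold of G.~Pistone and C.~Sempi \cite{pistone-sempi,cena-pistone,pistone:2013} covers $\mathcal P$, and its scores are the centered random variables with some finite exponential moment. N.J.~Newton \cite{newton:2012,newton:2016} has used the chart $p\mapsto p-1+\log p$ to model a part of $\mathcal P$ on a Hilbert space. Other deformed logarithms, in the sense of J.~Naudts \cite{naudts}, are used in \cite{pistone:2009,vigelis-cavalcante,newton:2024}. In none of these constructions is the tangent space equal to $L^2_0(p)$ at all points.

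Our starting point is the paper by L.~Montrucchio and G.~Pistone \cite{montrucchio-pistone}, where N.J.~Newton's manifold is generalized and given an affine atlas. Those authors point to the difficulty of identifying the Hilbert fiber with the tangent space in infinite dimension. They note that the fibers would have to be isomorphic, and they mention the smaller fibers $L^\infty_0(p)$ of \cite{loaiza-quiceno} as a possible substitute. Now, the spaces $L^2_0(p)$, $p\in\mathcal P$, are in fact isometric, so no obstruction comes from there. It is also well known that the embeddings $p\mapsto p$ and $p\mapsto\sqrt p$ do not produce sub-manifolds, cf.\ \cite[Sec.~2]{ajls}, but this concerns two particular charts. We are not aware of an earlier result that applies to arbitrary charts.

Our only standing assumption on a chart is that the probability of each event be a $C^1$ function of the coordinates. We obtain three main results.

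First, the Hilbert bundle is never the tangent bundle of an infinite-dimensional manifold (Th.~\ref{th:hilbert}). Here the probability measures need not be equivalent, nor even dominated.

Second, there is a sharp bound on the tails of the scores (Th.~\ref{th:necessary} and~\ref{th:main}). Let the sample space be infinite and let $\Phi$ be a Young function. If the tangent spaces of a manifold of positive densities contain the Orlicz spaces $L^\Phi_0(p)$, then
\begin{equation}\label{eq:C}
  \int_0^{\infty}\frac{\log^+\Phi(t)}{t^2}\ dt=+\infty \ .
\end{equation}
This excludes all Lebesgue spaces of finite exponent, and also $\Phi(t)=\exp(t^\gamma)$ with $0<\gamma<1$. Conversely, if Eq.~\eqref{eq:C} holds and $\Phi(t)/t^2$ is eventually non-decreasing, then the whole of $\mathcal P$ is a Hilbert manifold whose tangent spaces lie between $L^\Phi_0(p)$ and $L^2_0(p)$. The case $\Phi(t)=\exp(t/\log t)$ is allowed. For $\Phi=\cosh-1$, the exponential manifold is mapped smoothly into this Hilbert manifold, and each maximal exponential model falls in a single chart. The integral in Eq.~\eqref{eq:C} is the logarithmic integral of the theory of quasi-analytic classes and of the moment problem \cite{koosis}.

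Third, analyticity moves the bound to the exponential function (Th.~\ref{th:analytic}). Let $\mu$ be non-atomic. If the tangent spaces of an analytic manifold of positive densities are equal to $L^\Phi_0(p)$, then $L^\Phi\subseteq L^{\cosh-1}$. The same holds if they only contain $L^\Phi_0(p)$, provided the Kullback-Leibler divergence is finite on the manifold. In this sense the choice of G.~Pistone and C.~Sempi is optimal.

Definitions and tools are collected in Sec.~\ref{sec:models}. The Hilbert bundle is treated in Sec.~\ref{sec:hilbert}, and the necessity of Eq.~\eqref{eq:C} in Sec.~\ref{sec:orlicz}. Sec.~\ref{sec:deformed} contains the constructions. Analytic models are the subject of Sec.~\ref{sec:analytic}, and a case that we leave open is described in Sec.~\ref{sec:final}.

\section{Models and scores}\label{sec:models}

Let $U$ be a non-empty open subset of a real Banach space $B$. A \emph{model} is a family $(P_x)_{x\in U}$ of probability measures on $(\mathbb X,\mathcal X)$ such that, for each $E\in\mathcal X$, the function $x\mapsto P_x(E)$ is continuously Fr\'echet differentiable. Its derivative is written $dP_x(E)\in B^*$. No uniformity in $E$ is required, so this is weaker than the differentiability in total variation used in \cite{ajls}.

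For $h\in B$, the set function $E\mapsto dP_x(E)[h]$ is a set-wise limit of signed measures, hence a signed measure by the Nikod\'ym convergence theorem. It vanishes if $P_x(E)=0$, because $x$ is then a minimum point. So there is a unique $S_xh\in L^1_0(P_x)$, the \emph{score} in the direction $h$, such that
\begin{equation*}
  dP_x(E)[h]=\int_E S_xh\ dP_x \ ,\quad E\in\mathcal X \ .
\end{equation*}
The subscript $0$ always denotes centered random variables. We call $\scores_x=S_x(B)$ the \emph{tangent space} at $x$. By the closed graph theorem, $S_x$ is bounded into $L^1(P_x)$, and into each Lebesgue or Orlicz space that contains $\scores_x$.

A \emph{manifold} is a set of probability measures with a $C^1$ Banach atlas whose inverse charts are models with all $S_x$ injective. Its tangent space at a point is thus identified with $\scores_x$, which does not depend on the chart. A manifold of densities is \emph{of class} $C^r$ if both the atlas and the inclusion in $L^1(\mu)$ are $C^r$.

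A model is \emph{positive} if $P_x=p_x\cdot\mu$ with $p_x\in\mathcal P$. We say that the sample space is \emph{infinite} if $\mu$ takes arbitrarily small positive values. This means that $L^2(\mu)$ has infinite dimension, and it is then true of each $p\cdot\mu$, $p\in\mathcal P$.

\subsection{Orlicz fibers}

A \emph{Young function} is here a convex, strictly increasing function $\Phi$ on $[0,+\infty[$ with $\Phi(0)=0$ and $\Phi(t)/t\to+\infty$. The closed unit ball of the Orlicz space $L^\Phi(P)$ is $\set{v : \int\Phi(|v|)\,dP\le1}$. The space depends only on the values of $\Phi$ for large $t$, and in examples we give those values only. We associate with $\Phi$ the function
\begin{equation*}
  A_\Phi(m)=m\,\Phi^{-1}(1/m) \ ,\quad m>0 \ ,\qquad A_\Phi(0)=0 \ .
\end{equation*}
It is continuous, and $A_\Phi(m)/m\to+\infty$ as $m\to0$. The substitution $m=e^{-y}$ and Tonelli's theorem give
\begin{equation}\label{eq:osgood}
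  \int_0^1\frac{dm}{A_\Phi(m)}=\int_0^\infty dy\int_{\set{\Phi(t)>e^y}}\frac{dt}{t^2}=\int_0^\infty\frac{\log^+\Phi(t)}{t^2}\ dt \ .
\end{equation}

Recall that the deformed logarithm of a positive function $A$ is $\log_A q=\int_1^q d\xi/A(\xi)$, and that its inverse is denoted $\exp_A$. By Eq.~\eqref{eq:osgood}, condition \eqref{eq:C} says exactly that $\log_{A_\Phi}(0+)=-\infty$. For the Hilbert bundle, $\Phi(t)=t^2$ and $A_\Phi(m)=\sqrt m$. This gives the Tsallis logarithm $2(\sqrt q-1)$, which is bounded below.

\subsection{Variational principle}

We use I.~Ekeland's principle \cite{ekeland} in the following form, as is customary in the theory of metric regularity \cite{ioffe}. The closed ball with center $y$ and radius $r$ is written $\overline B(y,r)$.

\begin{proposition}\label{prop:ekeland}
Let $f$ be continuous and bounded below on $\overline B(y,r)$, and let $\delta>0$. There is $z\in\overline B(y,r)$ such that
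\begin{equation*}
  f(z)+\delta\norm{z-y}\le f(y)
\end{equation*}
and such that $\norm{df(z)}\le\delta$ if $\norm{z-y}<r$ and $f$ is differentiable at $z$.
\end{proposition}

\begin{proof}
Ekeland's principle gives a point $z$ which satisfies the displayed inequality and minimizes $x\mapsto f(x)+\delta\norm{x-z}$ on the ball. \qed
\end{proof}

\section{Hilbert bundle}\label{sec:hilbert}

The model $u\mapsto u^2\cdot\mu/\int u^2\,d\mu$, $u\in L^2(\mu)\setminus\set0$, has tangent space $L^2_0(P_u)$ at every point. It is not positive, and its score operators are not injective. We show in this section that injectivity cannot be obtained in infinite dimension, and in the next one that positivity cannot be obtained either.

\begin{theorem}\label{th:hilbert}
Let $(P_x)_{x\in U}$ be a model such that, for each $x\in U$, the operator $S_x$ is a bijection of $B$ onto $L^2_0(P_x)$. Then $B$ has finite dimension, that is, each $P_x$ is carried by finitely many atoms.
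\end{theorem}

\begin{proof}
Assume that $B$ has infinite dimension. We first find an event whose probability reaches zero inside the model. We then show that the set where it vanishes has no normal direction, which is impossible in a Hilbert space.

\begin{enumerate}
\item \emph{Uniform bounds.} Each $S_x$ is an isomorphism. After a change of norm we may therefore assume that $B$ is a Hilbert space. For a simple function $f$, let $m_f(x)$ and $\sigma_x(f)$ be its mean and standard deviation under $P_x$. Then $\nabla m_f(x)=S_x^*(f-m_f(x))$. As $S_x^*$ is an isomorphism, these gradients are dense in $B$ for each fixed $x$, and there is an integer $n\ge1$ such that
\begin{equation}\label{eq:twosided}
  n^{-1}\sigma_x(f)\le\norm{\nabla m_f(x)}\le n\,\sigma_x(f)\quad\text{for all simple $f$.}
\end{equation}
For a given $n$, the set of all $x$ satisfying Eq.~\eqref{eq:twosided} is closed in $U$. By Baire's theorem, a single $n$ works on some ball $V=\overline B(x_0,3r)\subseteq U$.

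\item \emph{An event that becomes null.} Since $L^2(P_{x_0})$ has infinite dimension, there is an event $E$ such that the function $\phi(x)=P_x(E)^{1/2}$ satisfies
\begin{equation*}
  0<\phi(x_0)<\min\set{1/2,\ r/(4n)} \ .
\end{equation*}
At the points of $V$ where $\phi>0$, Eq.~\eqref{eq:twosided} with $f=1_E$ gives
\begin{equation*}
  \frac{\sqrt{1-\phi^2}}{2n}\le\norm{\nabla\phi}\le\frac n2 \ .
\end{equation*}
The upper bound holds on all of $V$ for $(\phi^2+\eta)^{1/2}$, $\eta>0$, so $\phi$ is $n/2$-Lipschitz on $V$. Apply Prop.~\ref{prop:ekeland} to $\phi$ on $\overline B(x_0,r)$ with $\delta=1/(4n)$. The resulting point $z$ has $\norm{z-x_0}<r$ and $\phi(z)<1/2$. The lower bound on the gradient then forces $\phi(z)=0$. Hence the closed set $Z=\set{x\in V : \phi(x)=0}$ satisfies $0<\dist(x_0,Z)<r$.

\item \emph{A normal direction.} In a Hilbert space, the points that have a nearest point in a given non-empty closed set are dense \cite{edelstein}. Choose such a point $w$ for the set $Z$, with $\norm{w-x_0}<r$ and $0<\rho=\dist(w,Z)<r$. Let $\xi\in Z$ be a nearest point and let $e=(w-\xi)/\rho$. The point $\xi$ is interior to $V$. Expanding $\norm{w-z}^2\ge\rho^2$, we get
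\begin{equation}\label{eq:normal}
  \langle z-\xi,e\rangle\le\frac1{2\rho}\norm{z-\xi}^2 \ ,\quad z\in Z \ .
\end{equation}

\item \emph{Return to $Z$ with a prescribed mean value.} Let $\epsilon=1/(8n^3)$ and choose a simple $f$ with $\norm{\nabla m_f(\xi)-e}<\epsilon$. By continuity, on some ball $W=\overline B(\xi,2r')\subseteq V$ we have
\begin{equation*}
  \norm{\nabla m_f-e}\le\epsilon \ ,\qquad\phi^2\le\frac12 \ ,\qquad\norm f_\infty\phi\le\frac1{16n^2} \ .
\end{equation*}
By Eq.~\eqref{eq:twosided}, $\sigma_x(f)\ge1/(2n)$ on $W$. For $0<t<r'/(4n^3)$ put $y=\xi+te$ and
\begin{equation*}
  \tau(x)=m_f(x)-m_f(y) \ ,\qquad g(x)=\left(\phi(x)^2+\tau(x)^2\right)^{1/2} \ .
\end{equation*}
Fix $x\in W$ with $g(x)>0$. Then $g(x)\nabla g(x)=\nabla m_F(x)$ for the simple function $F=\frac121_E+\tau(x)f$. Since $|\Cov_x(1_E,f)|\le2\norm f_\infty\phi^2$ and $2|\tau|\phi\le g^2$, we have at $x$
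\begin{multline*}
  \sigma_x(F)^2=\frac14\phi^2(1-\phi^2)+\tau^2\sigma_x(f)^2+\tau\Cov_x(1_E,f)\ge\\
  \frac{g^2}{8n^2}-\norm f_\infty\phi\,g^2\ge\frac{g^2}{16n^2} \ .
\end{multline*}
By Eq.~\eqref{eq:twosided} again, $\norm{\nabla g(x)}\ge1/(4n^2)$.

Now $g(y)=\phi(y)\le nt/2$. Prop.~\ref{prop:ekeland}, applied to $g$ on $\overline B(y,r')\subseteq W$ with $\delta=1/(8n^2)$, gives a point $z$ with $\norm{z-y}\le4n^3t<r'$. The bound on the gradient forces $g(z)=0$. That is, $z\in Z$ and $m_f(z)=m_f(y)$.

\item \emph{Conclusion.} The mean value theorem for $m_f-\langle\cdot,e\rangle$ on $W$ gives $|\langle z-y,e\rangle|\le\epsilon\norm{z-y}\le t/2$. Therefore $\langle z-\xi,e\rangle\ge t/2$, while $\norm{z-\xi}\le5n^3t$. For small $t$ this contradicts Eq.~\eqref{eq:normal}. \qed
\end{enumerate}
\end{proof}

\section{Orlicz bundles}\label{sec:orlicz}

We now ask only that the tangent spaces contain given fibers, and we drop injectivity. The first step turns such an inclusion into a differential inequality for rare events.

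\begin{proposition}\label{prop:slope}
Given a model, assume that the set of all $x\in U$ such that
\begin{equation}\label{eq:inclusion}
  L^\Phi(P_x)\subseteq\scores_x+L^\infty(P_x)
\end{equation}
is not meagre. Then there are an open ball $V\subseteq U$ and constants $c,m_0>0$ such that
\begin{equation}\label{eq:slope}
  \norm{dP_x(E)}\ge c\,A_\Phi(P_x(E))\quad\text{whenever $x\in V$ and $P_x(E)\le m_0$.}
\end{equation}
\end{proposition}

Notice that Eq.~\eqref{eq:inclusion} holds whenever $L^\Phi_0(P_x)\subseteq\scores_x$.

\begin{proof}
Let $x$ satisfy Eq.~\eqref{eq:inclusion}. The triples $(h,b,v)$ with $S_xh+b=v$ form a closed subspace of $B\times L^\infty(P_x)\times L^\Phi(P_x)$, which projects onto the last factor. By the open mapping theorem there is an integer $n$ such that each $v$ in the unit ball of $L^\Phi(P_x)$ equals $S_xh+b$ with $\norm h\le n$ and $\norm b_\infty\le n$. If $m=P_x(E)>0$, take $v=\Phi^{-1}(1/m)1_E$ and integrate over $E$. We obtain
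\begin{equation}\label{eq:closed}
  A_\Phi(P_x(E))\le n\norm{dP_x(E)}+nP_x(E)\quad\text{for all $E\in\mathcal X$,}
\end{equation}
the case $m=0$ being trivial.

For each $n$, the set of all $x$ satisfying Eq.~\eqref{eq:closed} is closed in $U$. The union of these sets is not meagre, so one of them contains a ball $V$. Take $c=1/(2n)$, and $m_0$ so small that $A_\Phi(m)\ge2nm$ for $m\le m_0$. \qed
\end{proof}

\begin{theorem}\label{th:necessary}
Let the sample space be infinite, and let $\Phi$ be a Young function for which the integral in Eq.~\eqref{eq:C} converges. In every positive model, the inclusion \eqref{eq:inclusion}, and hence the inclusion $L^\Phi_0(p_x)\subseteq\scores_x$, can hold only for $x$ in a meagre set.
\end{theorem}

\begin{proof}
Otherwise, take $V$, $c$, $m_0$ from Prop.~\ref{prop:slope} and a ball $\overline B(y,r)\subseteq V$. By Eq.~\eqref{eq:osgood}, the function $G(m)=\int_0^md\xi/A_\Phi(\xi)$ is finite, and $G(0+)=0$. Choose $E$ with $0<P_y(E)\le m_0$ and $G(P_y(E))<cr/2$. As the model is positive, $P_x(E)>0$ for all $x$, so $f(x)=G(P_x(E))$ is positive and differentiable.

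Prop.~\ref{prop:ekeland} with $\delta=c/2$ gives a point $z$ with $f(z)\le f(y)$ and $\norm{z-y}\le2f(y)/c<r$, hence with $\norm{df(z)}\le c/2$. But $P_z(E)\le P_y(E)\le m_0$, so Eq.~\eqref{eq:slope} gives $\norm{df(z)}\ge c$. \qed
\end{proof}

\begin{corollary}
Let the sample space be infinite.
\begin{enumerate}
\item In a positive model, for all $x$ outside a meagre set, $\scores_x$ contains no closed subspace of finite codimension of $L^2(p_x)$.
\item In each manifold of positive densities there are a point $p$ and a $p$-centered random variable $v$, with finite moments of all orders, such that $p(t)\propto(1+\tanh(tv))\,p$ is not a differentiable curve of the manifold at $t=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}
\item The sum of such a subspace and of the dense subspace $L^\infty$ is $L^2(p_x)$. Use $\Phi(t)=t^2$.
\item Use $\Phi(t)=\exp\sqrt t$ and take $v\in L^\Phi_0(p)$ outside the tangent space. The curve has score $v$ at $t=0$. \qed
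\end{enumerate}
\end{proof}

The curve in Item 2 is $C^\infty$ in $L^1(\mu)$, and its scores have all moments. So no manifold structure on $\mathcal P$ accommodates all the regular one-parameter models.

\begin{remark}\label{rem:newton}
The meagre set can be dense. N.J.~Newton's manifold consists of the densities with $q,\log q\in L^2(\mu)$, and it is of class $C^1$ by \cite[Prop.~5]{montrucchio-pistone}. Its tangent space at $q$ is the set of all $q$-centered $v$ with $(1+q)v\in L^2(\mu)$. This equals $L^2_0(q)$ on the dense set where $q$ and $1/q$ are bounded. On the other hand, let $q\ge1/2$, $q\in L^2(\mu)$ and $q\log q\notin L^2(\mu)$. Then $\log q-\expectat q{\log q}$ belongs to $L^{\cosh-1}_0(q)$ and is not a tangent vector.
\end{remark}

\section{Manifolds based on $\exp_A$}\label{sec:deformed}

The proof of Th.~\ref{th:necessary} suggests the use of $\log_{A_\Phi}$ as a chart. We follow the construction of the affine atlas in \cite{montrucchio-pistone}, where the centering at a general density comes from R.F.~Vigelis and C.C.~Cavalcante \cite{vigelis-cavalcante}. Deformed exponentials of power growth are paired with Lebesgue or Sobolev spaces in \cite{pistone:2009,newton:2024}. The new ingredient is the behavior of $A$ at zero: $A(q)/q$ is bounded in \cite{montrucchio-pistone}, while here it grows like $\Phi^{-1}(1/q)$.

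In this section $C$ and $C_j$ denote constants whose value may change from line to line.

\begin{proposition}\label{prop:A}
Let $\Phi$ satisfy Eq.~\eqref{eq:C}, and let $\Phi(t)/t^k$ be eventually non-decreasing for an integer $k\ge1$. There is a smooth positive function $A(q)=q\,a(q)$ on $]0,+\infty[$ with the following properties.
\begin{enumerate}
\item\label{item:A1} $e^{-1}A_\Phi(q)\le A(q)\le eA_\Phi(q)$ for all small $q$.
\item\label{item:A2} For all $q>0$ and $t\ge0$,
\begin{equation}\label{eq:young}
  q\,a(q)^k\le C \ ,\qquad\left(\frac t{a(q)}\right)^k\le C\left(1+q+q\,\Phi(t)\right) \ .
\end{equation}
\item\label{item:A3} $\psi=\exp_A$ is an increasing bijection of $\reals$ onto $]0,+\infty[$, and
\begin{equation}\label{eq:derivatives}
  |\psi^{(j)}|\le C_j\,\psi\,a(\psi)^j \ ,\qquad|\psi^{(j)}|\le C_j\,\psi^{1-j/k} \ ,\qquad j\ge1 \ .
\end{equation}
\end{enumerate}
\end{proposition}

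\begin{proof}
Let $\Phi(t)/t^k$ be non-decreasing for $t\ge t_0>0$. Put $\Psi(t)=\Phi(t)$ for $t\ge t_0$ and $\Psi(t)=\Phi(t_0)(t/t_0)^k$ for $t\le t_0$. Then $\Psi(t)/t^k$ is non-decreasing and bounded away from zero, and $\Psi\le\Phi+\Phi(t_0)$.

Let $a_0(q)=\Psi^{-1}(1/q)$ and $\ell_0(y)=\log a_0(e^y)$. The function $\ell_0$ is decreasing and $\ell_0(y)+y/k$ is non-decreasing, so $\ell_0$ is 1-Lipschitz. Let $\ell$ be its convolution with a smooth probability density supported in $[-1,1]$. Then $|\ell-\ell_0|\le1$, and each derivative of $\ell$ of positive order is bounded. Define $a(q)=\exp\ell(\log q)$, so that $e^{-1}\le a/a_0\le e$.
\begin{enumerate}
\item For small $q$ we have $q\,a_0(q)=A_\Phi(q)$.
\item It suffices to consider $a_0$. The quantity $q\,a_0^k=a_0^k/\Psi(a_0)$ is bounded. If $t\le a_0$, then $(t/a_0)^k\le1$. If $t\ge a_0$, then $(t/a_0)^k\le\Psi(t)/\Psi(a_0)=q\,\Psi(t)$.
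\item We have $\log_A(0+)=-\infty$ by Item~\ref{item:A1} and Eq.~\eqref{eq:osgood}, and $\log_A(+\infty)=+\infty$ because $A(q)\le Cq^{1-1/k}$. The function $\lambda=\log\psi$ satisfies $\lambda'=e^{\ell(\lambda)}$. By induction, $\psi^{(j)}$ is the product of $e^{\lambda+j\ell(\lambda)}=\psi\,a(\psi)^j$ and of a polynomial in $\ell'(\lambda),\dots,\ell^{(j-1)}(\lambda)$. This gives the first bound, and the second one follows from Eq.~\eqref{eq:young}. \qed
\end{enumerate}
\end{proof}

\subsection{Superposition operator and normalization}\label{sec:superposition}

We shall use three times the following consequence of Taylor's formula. Let $g$ be smooth on $\reals$, let $w$ be measurable, and let $u$ range over an open ball centered at $0$ in a Banach space $X$ of measurable functions. Assume that the multilinear maps
\begin{equation*}
  D_j(u)\colon(h_1,\dots,h_j)\mapsto g^{(j)}(w+u)\,h_1\cdots h_j \ ,\quad1\le j\le n \ ,
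\end{equation*}
are bounded from $X^j$ to a Lebesgue space $Y$, uniformly in $u$. Then $D_0(u)=g(w+u)-g(w)$ is of class $C^{n-1}$ with values in $Y$. Indeed, the identity
\begin{equation*}
  D_j(u+h)-D_j(u)=\int_0^1D_{j+1}(u+th)[h]\ dt
\end{equation*}
holds point-wise. By Minkowski's inequality, $D_j$ is Lipschitz for $j\le n-1$. Consequently, $D_j(u+h)-D_j(u)-D_{j+1}(u)[h]=O(\norm h^2)$ for $j\le n-2$.

\begin{proposition}\label{prop:K}
Let $A$ be as in Prop.~\ref{prop:A} with $k\ge2$, and let $p\in\mathcal P$.
\begin{enumerate}
\item The operator $u\mapsto\exp_A(u+\log_Ap)$ is of class $C^{k-1}$ from $L^k(\mu)$ to $L^1(\mu)$. Its derivative at $0$ is $h\mapsto A(p)h$.
\item For each $u\in L^k(\mu)$ there is a unique real number $K_p(u)$ such that
\begin{equation*}
  e_p(u)=\exp_A(u-K_p(u)+\log_Ap)\in\mathcal P \ .
\end{equation*}
The functional $K_p$ is of class $C^{k-1}$, and $dK_p(0)[h]=\expectat{\widetilde p}h$, where the escort density $\widetilde p=A(p)/\int A(p)\,d\mu$ belongs to $L^{k/(k-1)}(\mu)$.
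\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item Put $w=\log_Ap$. By Eq.~\eqref{eq:derivatives} with $j=1$, the function $\psi^{1/k}$ is Lipschitz. Hence $\psi(w+u)\le(p^{1/k}+C|u|)^k$, which is bounded in $L^1(\mu)$ when $u$ is bounded in $L^k(\mu)$. For $1\le j\le k$, Eq.~\eqref{eq:derivatives} and H\"older's inequality give
\begin{equation*}
  \norm{\psi^{(j)}(w+u)\,h_1\cdots h_j}_1\le C_j\norm{\psi(w+u)}_1^{1-j/k}\norm{h_1}_k\cdots\norm{h_j}_k \ .
\end{equation*}
The criterion above applies on every ball.
\item The function $\kappa\mapsto\int\psi(w+u-\kappa)\,d\mu$ has a strictly negative derivative. It tends to $+\infty$ as $\kappa\to-\infty$ by monotone convergence, and to $0$ as $\kappa\to+\infty$ by dominated convergence. So it takes the value $1$ exactly once. The implicit function theorem gives the regularity and the derivative. Finally, $A(p)\le Cp^{1-1/k}$. \qed
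\end{enumerate}
\end{proof}

\subsection{Affine atlas}

\begin{theorem}\label{th:main}
Let the sample space be infinite, let $k\ge2$ be an integer, and let $\Phi$ be a Young function with $\Phi(t)/t^k$ eventually non-decreasing. The following statements are equivalent.
\begin{enumerate}
\item\label{item:M1} $\Phi$ satisfies Eq.~\eqref{eq:C}.
\item\label{item:M2} There is a positive model such that $L^\Phi_0(p_x)\subseteq\scores_x$ for all $x$ in a non-meagre set.
\item\label{item:M3} The whole set $\mathcal P$ is a manifold of class $C^{k-1}$, with an affine atlas of charts onto closed hyperplanes of $L^k(\mu)$, whose tangent spaces satisfy
\begin{equation*}
  L^\Phi_0(p)\subseteq\scores_p\subseteq L^k_0(p) \ ,\quad p\in\mathcal P \ .
\end{equation*}
\end{enumerate}
For $k=2$, the manifold in Item~\ref{item:M3} is a Hilbert manifold.
\end{theorem}

\begin{proof}
Item~\ref{item:M3} implies Item~\ref{item:M2} trivially, and Item~\ref{item:M2} implies Item~\ref{item:M1} by Th.~\ref{th:necessary}. Assume Item~\ref{item:M1} and take $A$ from Prop.~\ref{prop:A}. The sets
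\begin{equation*}
  \mathcal P(p)=\set{q\in\mathcal P : \log_Aq-\log_Ap\in L^k(\mu)}
\end{equation*}
form a partition of $\mathcal P$. Let $\mathcal H_p=\set{u\in L^k(\mu) : \expectat{\widetilde p}u=0}$, and define $s_p\colon\mathcal P(p)\to\mathcal H_p$ by
\begin{equation*}
  s_p(q)=\log_Aq-\log_Ap-\expectat{\widetilde p}{\log_Aq-\log_Ap} \ .
\end{equation*}
By the existence and uniqueness of $K_p$, this is a bijection with inverse $e_p$. For $q\in\mathcal P(p)$ the transition map
\begin{equation*}
  s_q\circ e_p(u)=u-\expectat{\widetilde q}u+s_q(p)
\end{equation*}
is affine and continuous. So we have an affine atlas, and the inclusion in $L^1(\mu)$ is $C^{k-1}$ by Prop.~\ref{prop:K}.

We compute the scores at $p$ in the chart $s_p$. For $h\in\mathcal H_p$ we have $de_p(0)[h]=A(p)h$. The score is therefore $a(p)h$, and it determines $h$. The first inequality in Eq.~\eqref{eq:young} gives
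\begin{equation*}
  \int|a(p)h|^k\,p\ d\mu\le C\int|h|^k\ d\mu \ ,
\end{equation*}
so that $\scores_p\subseteq L^k_0(p)$. Conversely, let $v$ be in the unit ball of $L^\Phi_0(p)$ and put $h=v/a(p)$. The second inequality in Eq.~\eqref{eq:young} gives
\begin{equation*}
  \int|h|^k\ d\mu\le C\int\left(1+p+p\,\Phi(|v|)\right)d\mu\le3C \ .
\end{equation*}
Moreover, $\int hA(p)\,d\mu=\int vp\,d\mu=0$. Hence $h\in\mathcal H_p$ and $v\in\scores_p$. \qed
\end{proof}

The constants in the two inclusions do not depend on $p$, and no integrability of $\log_Ap$ is needed. For $\Phi(t)=\exp(t/\log t)$, or $\Phi=\cosh-1$, every $k\ge2$ is allowed.

The upper inclusion cannot be improved on the Lebesgue scale. The argument is the classical one based on the cotype of $L^k$.

\begin{proposition}\label{prop:cotype}
Let $B$ be a closed subspace of an $L^k$ space, $2\le k<\infty$. Assume that, at a point $x$ of a model, $P_x$ is non-atomic, $S_x$ is injective, and $L^\infty_0(P_x)\subseteq\scores_x\subseteq L^r(P_x)$. Then $r\le k$.
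\end{proposition}

\begin{proof}
The operators $J=S_x^{-1}\colon L^\infty_0\to B$ and $S_x\colon B\to L^r$ have closed graphs, so they are bounded. Split $\mathbb X$ into $n$ events $E_i$ of probability $1/n$, choose centered $v_i$ with $|v_i|=1_{E_i}$, and put $h_i=Jv_i$. Point-wise, $\sum|h_i|^k\le(\sum h_i^2)^{k/2}$, and the latter is at most the average of $|\sum\pm h_i|^k$ over all signs. Since $\norm{\sum\pm v_i}_\infty=1$, integration gives $\sum\norm{h_i}^k\le\norm J^k$. On the other hand, $\norm{S_x}\norm{h_i}\ge n^{-1/r}$. So $n^{1-k/r}$ is bounded. \qed
\end{proof}

In particular, on a non-atomic space, a Hilbert manifold that has all bounded scores at some point also has scores there without a third moment. The integral defining the Amari-Chentsov tensor is then undefined on part of the tangent space.

\subsection{Examples}

The main example is $\Phi=\cosh-1$ with $k=2$. Here no regularization is needed, and we can take
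\begin{equation}\label{eq:example}
  A(q)=A_\Phi(q)=q\arcosh\left(1+\frac1q\right) \ .
\end{equation}
Indeed, $\Phi(t)/t^2$ increases from $1/2$. Moreover, the variable $t=a(e^y)$ satisfies $\cosh t-1=e^{-y}$, so that
\begin{equation}\label{eq:dy}
  \frac d{dy}=-\tanh\left(\frac t2\right)\frac d{dt} \ .
\end{equation}
Hence $\ell(y)=\log t$ has derivative $-\tanh(t/2)/t$, and all its derivatives of positive order are bounded. The proof of Prop.~\ref{prop:A} applies with $\Psi=\Phi$ and $\ell=\ell_0$.

Recall from \cite{pistone-sempi,cena-pistone,pistone:2013} that the exponential manifold has the inverse charts $u\mapsto e^up/\expectat p{e^u}$, with $u$ near $0$ in $L^{\cosh-1}_0(p)$. These maps, with values in $L^1(\mu)$, and the functions $u\mapsto\log\expectat p{e^u}$ are analytic near $0$. The tangent space at $p$ is $L^{\cosh-1}_0(p)$. The connected components are the maximal exponential models, and the Kullback-Leibler divergence is finite on each of them.

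\begin{proposition}\label{prop:immersion}
The identity of $\mathcal P$ is a $C^\infty$ map, with injective derivative, from the exponential manifold to the Hilbert manifold defined by Eq.~\eqref{eq:example}. The maximal exponential model at $p$ is contained in the domain $\mathcal P(p)$ of the chart $s_p$.
\end{proposition}

\begin{proof}
Let $g(y)=\log_A(e^y)$, so that $g'(y)=1/t$. By Eq.~\eqref{eq:dy} and induction, $|g^{(j)}|\le C_j/t$ for $t\le1$, because $\tanh(t/2)/t$ is smooth at $0$. Likewise $|g^{(j)}|\le C_j/t^j$ for $t\ge1$, because the derivatives of $\tanh$ decay exponentially. It follows that
\begin{equation}\label{eq:gj}
  |g^{(j)}(y)|^2\sigma^{2j}\le C_j\left(1+e^{y+\sigma}\right) \ ,\quad\sigma\ge0 \ ,\quad j\ge1 \ .
\end{equation}
In fact, for $t\le1$ we have $t^{-2}\le e^y$. For $t\ge1$ we have $\sigma/t\le1+(\sigma-t)^+$ and $e^{-t}\le e^y$.

Let $\norm u<1/2$ and $\norm{h_i}\le1/(2j)$ in $L^{\cosh-1}(p)$, and put $\sigma=\sum_{i=1}^j|h_i|$. Then $\int e^{|u|+\sigma}p\,d\mu\le4$, and Eq.~\eqref{eq:gj} gives
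\begin{equation*}
  \int\left|g^{(j)}(\log p+u)\,h_1\cdots h_j\right|^2d\mu\le5C_j \ .
\end{equation*}
By the criterion of Sec.~\ref{sec:superposition}, the map $u\mapsto\log_A(e^up)-\log_Ap$ is $C^\infty$ near $0$, with values in $L^2(\mu)$. The expression of the identity in the two charts at $p$ is obtained by composing it with $u\mapsto u-\log\expectat p{e^u}$ and with the centering under $\widetilde p$. So the identity is $C^\infty$. Its derivative preserves scores, hence it is injective. The last statement follows from connectedness, since the sets $\mathcal P(p)$ are open and form a partition. \qed
\end{proof}

On a countable space, the inclusion $L^\Phi_0(p)\subseteq\scores_p$ can be turned into an equality on a suitable set of densities.

\begin{proposition}\label{prop:countable}
Let $\mathbb X=\set{0,1,2,\dots}$, let $\mu$ charge all points, and assume $\Phi(2t)/\Phi(t)\to+\infty$. There is a $C^\infty$ manifold of positive densities with $\scores_p=L^\Phi_0(p)$ at each of its points if, and only if, $\Phi$ satisfies Eq.~\eqref{eq:C}.
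\end{proposition}

\begin{proof}
The condition is necessary by Th.~\ref{th:necessary}. Conversely, by convexity, Prop.~\ref{prop:A} applies with $k=1$. As $\Phi$ grows faster than any power, $q\,a(q)^j\to0$ as $q\to0$. By Eq.~\eqref{eq:derivatives}, $\psi$ and all its derivatives vanish at $-\infty$. For $n\ge1$ we can therefore choose $b_n$ so large that, for all $y\le1-b_n$, Prop.~\ref{prop:A}.\ref{item:A1} applies to $q=\psi(y)$, and
\begin{equation*}
  \max_{0\le j\le n}|\psi^{(j)}(y)|\le4^{-n} \ ,\qquad\Phi(t/2)\le2^{-n}\Phi(t)\quad\text{at $t=\Phi^{-1}(1/\psi(y))$.}
\end{equation*}
For $x$ in the open unit ball of $\ell^\infty$, put $P_x\set n=\psi(x_n-b_n)$ for $n\ge1$, and give the remaining mass, which is at least $2/3$, to the point $0$. The map $x\mapsto P_x$ is injective. It is $C^\infty$ into $\ell^1$ by the criterion of Sec.~\ref{sec:superposition}.

The score in the direction $h$ equals $a(P_x\set n)h_n$ at $n\ge1$. Thus $S_x$ is injective, and $\scores_x$ is the space of all centered $v$ with $v(n)=O(t_n)$, where $t_n=\Phi^{-1}(1/P_x\set n)$. Each $v$ in the unit ball of $L^\Phi(P_x)$ satisfies $|v(n)|\le t_n$. Conversely, $\sum_{n\ge1}P_x\set n\Phi(t_n/2)\le1$. Hence $\scores_x=L^\Phi_0(P_x)$. \qed
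\end{proof}

\section{Analytic models}\label{sec:analytic}

A positive model is \emph{analytic} if, near each $y\in U$, we have $p_{y+h}=\sum_{j\ge0}Q_j(h)$, where $Q_j$ is a homogeneous polynomial of degree $j$ with values in $L^1(\mu)$ and
\begin{equation}\label{eq:analytic}
  \norm{Q_j(h)}_1\le M\left(\norm h/R\right)^j
\end{equation}
for some $M,R>0$. A manifold is analytic if it has an atlas of such models. We write $D(p\Vert q)$ for the Kullback-Leibler divergence.

\begin{theorem}\label{th:analytic}
Let the sample space be infinite, let $\Phi$ be any Young function, and let an analytic positive model satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] $\scores_x=L^\Phi_0(p_x)$ for all $x$.
\item[(b)] $\scores_x\supseteq L^\Phi_0(p_x)$ and $D(p_x\Vert p_*)<\infty$ for all $x$, where $p_*\in\mathcal P$ is fixed.
\end{enumerate}
Then $\limsup_{t\to\infty}t^{-1}\log\Phi(t)>0$. If $\mu$ is non-atomic, then $\liminf_{t\to\infty}t^{-1}\log\Phi(t)>0$, so that $L^\Phi(p)\subseteq L^{\cosh-1}(p)$ for all $p\in\mathcal P$.
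\end{theorem}

The exponential manifold satisfies both conditions with $\Phi=\cosh-1$, so the conclusion is sharp.

\begin{proof}
We compare the largest probabilities of a rare event on two concentric balls. Put $G=\log_{A_\Phi}$. By Th.~\ref{th:necessary} and Eq.~\eqref{eq:osgood}, $G(0+)=-\infty$.
\begin{enumerate}
\item \emph{Uniform integrability.} We claim that there is an open ball $V_1\subseteq U$ such that
\begin{equation}\label{eq:ui}
  \sup_{x\in V_1}P_x(E)\to0\quad\text{as $\mu(E)\to0$.}
\end{equation}
In case (a), Jensen's inequality gives $\int_E|v|\,dP_x\le A_\Phi(P_x(E))$ for all $v$ in the unit ball of $L^\Phi(p_x)$. So for each $x$ there is an integer $n$ with $\norm{dP_x(E)}\le nA_\Phi(P_x(E))$ for all $E$. This is a closed condition on $x$. By Baire's theorem a single $n$ works on a ball $V_1$, with center $x_1$ and radius $r_1$, say. On that ball $G(P_x(E))\le G(P_{x_1}(E))+nr_1$ whenever $\mu(E)>0$, and Eq.~\eqref{eq:ui} follows.

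In case (b), the function $x\mapsto D(p_x\Vert p_*)$ is finite and lower semi-continuous. By Baire's theorem it is bounded by some $n$ on a ball $V_1$. The monotonicity of the divergence, for the partition generated by $E$, gives $-P_x(E)\log\int_Ep_*\,d\mu\le n+\log2$. Again, Eq.~\eqref{eq:ui} follows.

\item \emph{Lower bound on the growth.} Apply Prop.~\ref{prop:slope} to the model restricted to $V_1$, to get $V\subseteq V_1$, $c$ and $m_0$. Fix $y\in V$, with $M$ and $R$ as in Eq.~\eqref{eq:analytic}. Choose $0<r\le R/8$ such that $\overline B(y,2r)\subseteq V$ and the expansion at $y$ holds on that ball. For $\mu(E)>0$ put
\begin{equation*}
  m_i=m_i(E)=\sup\set{P_x(E) : x\in\overline B(y,ir)} \ ,\quad i=1,2 \ .
\end{equation*}
Assume $m_2\le m_0$. Given $x\in\overline B(y,r)$, apply Prop.~\ref{prop:ekeland} to $z\mapsto-G(P_z(E))$ on $\overline B(x,r)$ with $\delta=c/2$. By Eq.~\eqref{eq:slope}, the resulting point $z$ lies on the boundary, so $G(P_z(E))\ge G(P_x(E))+cr/2$. Taking the supremum over $x$,
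\begin{equation}\label{eq:lower}
  \frac{cr}2\le G(m_2)-G(m_1)=\int_{m_1}^{m_2}\frac{dm}{m\,\Phi^{-1}(1/m)}\le\frac{\log(1/m_1)}{\Phi^{-1}(1/m_2)} \ .
\end{equation}

\item \emph{Upper bound on the growth.} This step is a real form of the three circles theorem. For $\norm h\le r$ we have $P_{y+th}(E)=\sum_jc_jt^j$ on $[-2,2]$, with $|c_j|\le M8^{-j}$. The partial sum $g_N$ of degree $N$ has error at most $M8^{-N}$ on $[-1,1]$, and at most $M4^{-N}$ at $t=2$. By the extremal property of the Chebyshev polynomial $T_N$ \cite{rivlin}, $|g_N(2)|\le T_N(2)\max_{[-1,1]}|g_N|$, where $T_N(2)\le4^N$. Therefore
\begin{equation*}
  m_2\le4^N\left(m_1+M8^{-N}\right)+M4^{-N} \ .
\end{equation*}
Choose the integer $N\ge0$ with $8^{-N-1}<m_1\le8^{-N}$. Then
\begin{equation}\label{eq:upper}
  m_2\le(1+2M)2^{-N}\le M'm_1^{1/3} \ ,\quad M'=2+4M \ .
\end{equation}

\item \emph{Conclusion.} By Eq.~\eqref{eq:upper}, $\log(1/m_1)\le3\log(M'/m_2)$. So Eq.~\eqref{eq:lower} gives
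\begin{equation}\label{eq:final}
  \log\left(M'\Phi(t)\right)\ge\frac{cr}6\,t\quad\text{at $t=\Phi^{-1}(1/m_2(E))$,}
\end{equation}
whenever $0<m_2(E)\le m_0$. By Eq.~\eqref{eq:ui} these values of $t$ are unbounded, which proves the first statement.

If $\mu$ is non-atomic, take an increasing family of events with $\mu(E_\theta)=\theta$, $0\le\theta\le1$. For $\theta<\theta'$ we have $0\le m_2(E_{\theta'})-m_2(E_\theta)\le m_2(E_{\theta'}\setminus E_\theta)$. By Eq.~\eqref{eq:ui}, the function $\theta\mapsto m_2(E_\theta)$ is continuous, and it goes from $0$ to $1$. Hence Eq.~\eqref{eq:final} holds for all large $t$. \qed
\end{enumerate}
\end{proof}

\begin{remark}
Smooth and analytic manifolds really differ here. On a countable space, the bundle defined by $\Phi(t)=\exp(t/\log t)$ is the tangent bundle of a $C^\infty$ manifold of positive densities by Prop.~\ref{prop:countable}, and of no analytic one by Th.~\ref{th:analytic}.
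\end{remark}

\section{Final remarks}\label{sec:final}

Among charts that make the probabilities of events $C^1$, none identifies the full Hilbert fibers with the tangent spaces of an infinite-dimensional manifold. For positive densities, the Orlicz fibers that fit in a tangent bundle are decided by the condition $\log_{A_\Phi}(0+)=-\infty$. It is always necessary on an infinite sample space. When $\Phi(t)/t^2$ is eventually non-decreasing, it is also sufficient, and the atlas of \cite{montrucchio-pistone}, with a different function $A$, attains the bound on all of $\mathcal P$. This has a cost: the Kullback-Leibler divergence, which is finite on N.J.~Newton's manifold, need not be finite on the sets $\mathcal P(p)$.

We have not decided whether the equality $\scores_p=L^\Phi_0(p)$ can hold on a non-analytic manifold when $\mu$ is non-atomic and $\Phi$ satisfies Eq.~\eqref{eq:C} while growing more slowly than every exponential. Also, the continuity of $x\mapsto dP_x(E)$ in the norm of $B^*$ is used in the proofs of Th.~\ref{th:hilbert} and~\ref{th:necessary}, so they say nothing about models that are only Gateaux differentiable.

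\end{document}
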